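# The Worst-Case Leakage of Nested Lattice Codes

Claude

*Autonomous unpublished manuscript*

*Abstract*—The representation theorem of He and Yener shows that the real sum of $K$ independent, uniformly chosen nested lattice codewords reveals at most $\log_2K$ bits per channel use about $K-1$ of them, for every lattice pair and every choice of public dithers. We ask whether any code leaks this much. For two users with suitable fixed dithers the bound is tight: in dimension $N$ the sum can reveal $N-1$ bits. Without dithers it can still reveal more than $0.82$ bit per channel use. For many users the bound is loose by a factor of two. We prove that the worst-case leakage per channel use, with or without dithers, is $\frac12\log_2(2\pi e\kappa K)+o(1)$ as $K\to\infty$. Here $\kappa$ is the supremum of the squared covering radius per dimension of stable lattices, a finite constant that we do not evaluate. The upper bound also holds for the Rényi entropy and the min entropy, with arbitrarily small slack and exponentially small failure probability.

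## I. INTRODUCTION

In information theoretic secrecy [1], a uniform key added in a finite group hides a message completely. A wireless channel adds signals over the reals instead, and the sum then leaks information. He and Yener [2], [3] bounded this leakage for nested lattice codes. Their *representation theorem* states that the real sum of $K$ points from the Voronoi region of an $N$-dimensional lattice is determined by the modulo sum and an integer $T\le K^N$. Hence the leakage is at most $\log_2K$ bits per channel use. Reference [4] extended the two-user bound to the Rényi entropy and the min entropy in order to obtain strong secrecy. The $K$-user bound is used in [5].

The bound holds for all lattices and all public dithers, fixed or random. Better bounds are known under further assumptions. For scalar codes and random linear codes, the entropy of the sum can be computed [3], [6]. For coarse lattices with nearly spherical Voronoi regions, the sum can be compared with a Gaussian vector, as in [7]. Reference [8] controls the leakage by using nonuniform inputs. If the dithers are uniformly random, the signals are log-concave, and a recent inequality of Fu and Li [9] lowers the two-user bound to $0.945$ bit for every lattice.

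None of these results covers an arbitrary code with fixed dithers, whose codewords may be spread very unevenly over the Voronoi region. To our knowledge, $\log_2K$ has remained the best bound in this generality, and its tightness has not been examined. In this work we show that it is tight for $K=2$, and we replace it for large $K$ by a bound that is tight up to $o(1)$. The extremal codes we construct are designed to leak, and we do not claim that they are good channel codes.

The paper is organized as follows. Section II collects results on stable lattices. Section III describes the codes and formulates the problem. The main results are stated in Section IV and proved in Sections V–VIII. Section IX concludes the paper. Logarithms are to base 2.

## II. STABLE LATTICES AND VORONOI REGIONS

For a lattice $\Gamma$, let $\mu(\Gamma)$ be its covering radius and $\mathcal V(\Gamma)$ its closed Voronoi region, both taken within its span. For a primitive sublattice $\Gamma'$, let $\Gamma/\Gamma'$ be the projection of $\Gamma$ orthogonal to $\Gamma'$.

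*Definition 1:* A lattice is *stable* if it has determinant 1 and all its nonzero sublattices have determinant at least 1. Define

$$\kappa=\sup\{\mu(\Gamma)^2/n:\ n\ge1,\ \Gamma\text{ stable of rank }n\}.\tag{1}$$

We use the following known facts. For the first three, see [10].

*Lemma 1:*

1. $\mu(\Gamma)^2\le\mu(\Gamma')^2+\mu(\Gamma/\Gamma')^2$.
2. The stable lattices of rank $n$ form a compact subset of the lattices of determinant 1. A lattice $\Gamma$ on its boundary has a primitive sublattice $\Gamma'$, of rank between $1$ and $n-1$, such that $\Gamma'$ and $\Gamma/\Gamma'$ are stable.
3. Every lattice has a chain of primitive sublattices $\{0\}=\Gamma_0\subset\dots\subset\Gamma_l=\Gamma$ such that $\Gamma_i/\Gamma_{i-1}$ is a stable lattice scaled by $a_i$, with $a_1<\dots<a_l$.
4. $\kappa<\infty$.

The last statement combines two results. Regev and Stephens-Davidowitz [10] proved $\mu(\Gamma)=O(\sqrt n)$ for stable lattices assuming the slicing conjecture, and Klartag and Lehec [11] proved that conjecture.

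The lattice $\mathbf Z^n$ shows that $\kappa\ge1/4$. Shapira and Weiss [12] showed that $\kappa=1/4$ implies Minkowski's conjecture on products of linear forms. Our proofs do not need the value of $\kappa$.

*Lemma 2:* For every full-rank $\Gamma\subset\mathbf R^N$ there is a linear map $A$ such that $\det(A\Gamma)=1$ and $\|Ax\|^2\le\kappa N$ for all $x\in\mathcal V(\Gamma)$.

*Proof:* Take the chain in Lemma 1, and let $n_i$ be the rank of $\Gamma_i/\Gamma_{i-1}$. Write $x=\sum_ix_i$, where $x_i$ is in the span of $\Gamma_i/\Gamma_{i-1}$. If $x\in\mathcal V(\Gamma)$, then $\langle x,\lambda\rangle\le\|\lambda\|^2/2$ for every $\lambda\in\Gamma_j$, so $x_1+\dots+x_j\in\mathcal V(\Gamma_j)$. Therefore

$$\sum_{i\le j}\|x_i\|^2\le\mu(\Gamma_j)^2\le\kappa\sum_{i\le j}n_ia_i^2.\tag{2}$$

Multiply (2) by $a_j^{-2}-a_{j+1}^{-2}>0$, with $a_{l+1}=\infty$, and sum over $j$. This gives $\sum_i\|x_i\|^2/a_i^2\le\kappa N$. Since $\det\Gamma=\prod_ia_i^{n_i}$, we can take $Ax=\sum_ix_i/a_i$. ∎

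The next lemma will show that nothing is lost by using $\kappa$ in this way. It is proved in Appendix A.

*Lemma 3:* For every $0<\kappa'<\kappa$ there are a lattice $\Gamma\subset\mathbf R^n$ of determinant 1, a point $x$, and a polynomial $f$ of degree at most two with the following property. On the set $D$ of lattice points nearest to $x$, the function $2^{-f}$ is a probability distribution, and its covariance $\Sigma$ satisfies $\det\Sigma>(\kappa')^n$.

## III. NESTED LATTICE CODES AND PROBLEM FORMULATION

Let $\Lambda_c\subset\Lambda\subset\mathbf R^N$ be full-rank lattices, with $\Lambda_c$ of index $M$. Let $x\bmod\Lambda_c$ denote a shortest vector of $x+\Lambda_c$. Our bounds hold however ties are broken, even if users break them differently. In constructions we specify the squared norm by a positive definite quadratic form, which a linear change of coordinates makes Euclidean.

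Users $k=1,\dots,K$ independently choose uniform cosets $u_k$ of $\Lambda_c$ in $\Lambda$. They have fixed public dithers $d_k$, and the eavesdropper observes

$$S=\sum_{k=1}^KX_k,\qquad X_k=(u_k+d_k)\bmod\Lambda_c.\tag{3}$$

User $K$ is the cooperative jammer. Since $X_K$ and $S\bmod\Lambda_c$ are each uniform on $M$ values, the *leakage* is

$$L=I(u_1,\dots,u_{K-1};S)=H(S)-\log M=H(S\mid S\bmod\Lambda_c).\tag{4}$$

We write $L(d_1,\dots,d_K)$ to display the dithers.

*Definition 2:* Let $c_K$ be the supremum of $L/N$ over all dimensions, lattice pairs and fixed dithers. Let $c_K^0$ be the supremum when all users share one undithered codebook.

The representation theorem gives $c_K^0\le c_K\le\log K$. Random public dithers produce an average of (4), so $c_K$ bounds their leakage as well.

A few extra dimensions allow an undithered code to imitate a mixture of dithered ones.

*Lemma 4:* Fix a lattice pair in $\mathbf R^N$ and vectors $v_1,\dots,v_J$. Draw $d_1,\dots,d_K$ independently and uniformly from the list $0,\pm v_1,\dots,\pm v_J$. There is an undithered code in dimension $N+J$ whose leakage is at least

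$$E[L(d_1,\dots,d_K)]-\log(2J+1).\tag{5}$$

*Proof:* Let $G=\{c\in\mathbf Z^J:\sum_jjc_j\equiv0\pmod{2J+1}\}$, let $v(c)=\sum_jc_jv_j$, and fix $b>\mu(\Lambda_c)$. Define

$$\begin{aligned}\Lambda'&=\{(\lambda+v(c),bc):\lambda\in\Lambda,\ c\in\mathbf Z^J\},\\ \Lambda_c'&=\{(\lambda+v(c),bc):\lambda\in\Lambda_c,\ c\in G\}.\end{aligned}\tag{6}$$

Each coset of $G$ contains exactly one of the *labels* $0,\pm e_1,\dots,\pm e_J$, and its other elements have squared norm at least 2. By the choice of $b$, the vector $c$ in every codeword is a label.

A uniform codeword therefore has a uniform label $c$. Given $c$, its first $N$ coordinates form a uniform codeword of the original pair with dither $v(c)$. The new index is $M(2J+1)$, so conditioning the entropy in (4) on the labels gives (5). ∎

## IV. MAIN RESULTS

Let $\theta=\frac12\log e=0.7213\ldots$, and let $B_m$ be a binomial variable with parameters $m$ and $1/2$.

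*Theorem 1:* For every $N\ge2$ there are a nested pair with $M=2^{N-1}$ and a dither $d$ such that

$$L(d,0)=N-1,\qquad L(0,0)<1,\qquad L(d,\dots,d,0)=(N-1)H(B_{K-1}).\tag{7}$$

The coarse lattice can be chosen arbitrarily close to $\mathbf Z^N$. In particular, $c_2=1$ and $c_K\ge H(B_{K-1})$.

*Theorem 2:* For two users without dithers,

$$c_2^0\ge\frac{2-\theta}{3-2\theta}>0.82.\tag{8}$$

*Theorem 3:* Let $\Lambda_c\subset\mathbf R^N$ be any full-rank lattice. Let $S$ be the sum of $K$ independent random vectors, each taking finitely many values in $\mathcal V(\Lambda_c)$. Then

$$H(S\mid S\bmod\Lambda_c)\le\frac N2\log\big(2\pi e\kappa(K+1)\big).\tag{9}$$

Moreover, for every $\delta>0$ there are $\beta>0$ and $N_0$, depending only on $K$ and $\delta$, with the following property. If $N\ge N_0$, there is a set $\mathcal S$ with $\Pr(S\notin\mathcal S)\le2^{-\beta N}$ that meets each coset of $\Lambda_c$ in at most

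$$T_0=\big(2\pi e\kappa(K+1)+\delta\big)^{N/2}\tag{10}$$

points.

*Theorem 4:* As $K\to\infty$, both $c_K$ and $c_K^0$ equal

$$\tfrac12\log(2\pi e\kappa K)+o(1).\tag{11}$$

Theorem 3 is a representation theorem with $T_0$ in place of $K^N$, valid outside an exponentially unlikely event. It yields the type of estimate to which hashing and extraction are applied in [4].

*Corollary 1:* In the model (3), let $N\ge N_0$ and $\sigma>0$. With probability at least $1-2^{-\beta N}-2^{-\sigma}$ over the observed value $s$, the Shannon, Rényi and min entropies of $(u_1,\dots,u_{K-1})$ given $S=s$ are all at least $(K-1)\log M-\log T_0-\sigma$.

*Proof:* The conditional distribution is uniform on $M^K\Pr(S=s)$ tuples, so the three entropies coincide. At most $MT_0$ possible sums lie in $\mathcal S$. Those among them with probability below $2^{-\sigma}/(MT_0)$ have total probability at most $2^{-\sigma}$. ∎

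*Remark 1:* For $\Lambda_c=\mathbf Z^N$ with region $[-\frac12,\frac12)^N$, two users leak at most $\theta N$ bits, for every fine lattice and all dithers. Indeed, coordinate $j$ of each signal is uniform on a progression of $q_j$ points with step $1/q_j$. With $h_2$ the binary entropy function, concavity gives

$$H(S_j\mid S_j\bmod1)=\frac1{q_j}\sum_{i=1}^{q_j}h_2(i/q_j)\le\int_0^1h_2=\theta.$$

By Theorem 1, an arbitrarily small perturbation of $\mathbf Z^N$ destroys this bound for $N\ge4$. By Theorem 2, it also fails for general undithered codes.

*Remark 2:* Fu and Li [9, Theorem 4.4] prove $h(X_1+X_2)-h(X_1)\le(1-0.0386061\log e)N$ for i.i.d. log-concave vectors. With independent uniform dithers, $X_1$ and $X_2$ are uniform on $\mathcal V(\Lambda_c)$, so

$$E[L(d_1,d_2)]\le H(S\mid S\bmod\Lambda_c)=h(S)-h(X_1)<0.945N.$$

Thus randomizing the dithers strictly lowers the worst-case leakage, although the eavesdropper knows them.

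*Remark 3:* The binomial entropy in (7) has a scalar precedent. Ordentlich [13] showed that, among independent symmetric variables on an interval, the entropy of the sum is maximized by one uniform variable and $K-1$ variables on the endpoints. Theorem 1 obtains the same value from uniform codewords of a single lattice pair.

## V. PROOF OF THEOREM 1

Let $n=N-1$, $a=(2^{-1},\dots,2^{-n})$ and $0<\varepsilon<1$. On $\mathbf R\times\mathbf R^n$ use the squared norm

$$Q(t,z)=(1-\varepsilon)t^2+\varepsilon(t+\langle a,z\rangle)^2+\|z\|^2.\tag{12}$$

Take $\Lambda_c=\mathbf Z\times\mathbf Z^n$ and $\Lambda=2^{-n}\mathbf Z\times\mathbf Z^n$. The Gram matrix of $\Lambda_c$ tends to the identity as $\varepsilon\to0$.

With zero dither, each coset contains a point $(t,0)$ with $Q=t^2\le1/4$, whereas $z\ne0$ forces $Q\ge1$. The codebook is therefore an arithmetic progression of $M$ points on the line $z=0$. The sum of two such codewords takes $2M-1$ values, so $L(0,0)<1$.

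Now let $d=(2^{-n-1},\frac12,\dots,\frac12)$. As $z$ ranges over $\{\pm\frac12\}^n$, the number $\langle a,z\rangle$ runs once through the odd multiples of $2^{-n-1}$ in $(-\frac12,\frac12)$. Hence

$$\{(-\langle a,z\rangle,z):z\in\{\pm\tfrac12\}^n\}\tag{13}$$

contains one point from each coset of $\Lambda_c$ in $\Lambda+d$. Within its coset, this point minimizes all three terms of (12), and no other point does. So (13) is the codebook with dither $d$.

Suppose $K-1$ users have dither $d$ and the last has dither 0. The $z$-part of $S$ consists of $n$ independent shifted copies of $B_{K-1}$. Given this part, the $t$-part is uniform on $M$ values. By (4), $L=nH(B_{K-1})$, which equals $N-1$ when $K=2$. ∎

## VI. PROOF OF THEOREM 2

We construct a lattice pair with two types of dithers. The leakage per dimension will be about $1/2$ within the first type, at least about $\theta$ within the second, and about 1 between the types. We then mix the types using Lemma 4.

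### A. The lattices

Let $N=m(n+1)$, and let $\alpha_{i,j}$ be independent and uniform on $[0,1)$ for $1\le i\le m$, $1\le j\le n$. For an integer vector $(x_i,b_{i,j})$, put $y_0=0$ and

$$r_{i,j}=x_i-\sum_{1\le l<j}2^{n-l}b_{i,l},\qquad y_i=r_{i,n+1},\tag{14}$$

$$w_{i,0}=2^{-n}x_i,\qquad w_{i,j}=b_{i,j}-\alpha_{i,j}y_{i-1}-\varepsilon r_{i,j}.\tag{15}$$

Here $0<\varepsilon<2^{-n}$ is chosen later. Let $\Lambda$ consist of all such $w$, and let $\Lambda_c$ consist of those with every $x_i\in2^n\mathbf Z$. Then $M=2^{mn}$.

In the lexicographic order of coordinates, $\Lambda_c$ has a triangular basis with unit diagonal. Thus each coset has one representative in $[-\frac12,\frac12)^N$. Any other point of the coset first differs from it by a nonzero integer.

Use the squared norm $\sum_{\nu=1}^N\omega^\nu w_\nu^2$. If a representative lies in the open cube, it is the unique shortest vector of its coset for all small $\omega>0$, since the first differing coordinate dominates any gain in later ones. We will use finitely many dithers, all with representatives in the open cube, so one $\omega$ suffices. Negating such a dither negates its codebook. Since (15) is linear and injective, the leakage depends only on the integer vectors of the codewords.

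### B. The dithers

Both types have $d_{i,0}=-\frac12+2^{-n-1}$. The $x_i$ of a uniform codeword are then independent and uniform on $\{0,\dots,2^n-1\}$.

The *binary* dither has $d_{i,j}=-\frac12+\varepsilon(2^{n-j}-\frac12)$. If $y_{i-1}=0$, coordinate $(i,j)$ of the codeword is

$$b_{i,j}-\tfrac12-\varepsilon\big(r_{i,j}-2^{n-j}+\tfrac12\big).\tag{16}$$

For $0\le r_{i,j}<2^{n-j+1}$, this lies in $(-\frac12,\frac12)$ exactly when $b_{i,j}$ is the indicator of $r_{i,j}\ge2^{n-j}$. By induction, the $b_{i,j}$ are the binary digits of $x_i$, and every $y_i$ is zero.

A *generic* dither has independent entries $d_{i,j}$, $j\ge1$, uniform on $[0,1)$. At $\varepsilon=0$, its representatives almost surely lie in the open cube, and $b_{i,j}$ is the integer nearest to $\alpha_{i,j}y_{i-1}-d_{i,j}$. These integer vectors are unchanged for small $\varepsilon$. We choose $\varepsilon$ accordingly after fixing the random parameters, and compute with generic codebooks at $\varepsilon=0$.

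### C. The leakage

The following three cases allow either sign for each dither. A tilde marks the second user.

*Both binary.* Each codeword is an injective affine image of $mn$ fair bits, with the same linear part up to sign. Hence $H(S)=\frac32mn$ and $L=mn/2$.

*One binary, one generic.* The sum reveals every $y_i+\tilde y_i=\tilde y_i$. These values determine the $\tilde b_{i,j}$, then the $\tilde x_i$, and hence both codewords. So $L=mn$.

*Two independent generic dithers.* We count collisions, in the manner of [6]. Fix $i<m$. Condition on $x_l,\tilde x_l$ for $l<i$, and on the random parameters with first index at most $i$. Then $y_i$ and $\tilde y_i$ are fixed integer shifts of $x_i$ and $\tilde x_i$.

Let $v(x_i)$ and $\tilde v(\tilde x_i)$ be the coordinates $(i+1,1),\dots,(i+1,n)$ of the two codewords. Put

$$s=v(x_i)+\tilde v(\tilde x_i),\qquad S_i=(x_i+\tilde x_i,\ s).$$

For $x'\ne x_i$, the vectors $v(x_i)$, $v(x')$ and $\tilde v(\tilde x_i)$ are independent and uniform on the cube, over the remaining parameters. The value $x'$ can be consistent with $S_i$ only if $s-v(x')$ is in the cube. Given $s$, this has probability $g(s)=\prod_j(1-|s_j|)$.

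The variables $\log(1-|s_j|)$ are i.i.d., with finite variance and mean $2\int_0^1u\log u\,du=-\theta$. By Jensen's inequality, the average conditional entropy of $x_i$ given $S_i$ is at most

$$E\log(1+2^ng(s))\le1+E[n+\log g(s)]^+\le(1-\theta)n+O(\sqrt n).\tag{17}$$

The pair $(x_i,\tilde x_i)$ has entropy $2n$. So, given the earlier $x_l,\tilde x_l$, the entropy of $S_i$ is on average at least $(1+\theta)n-O(\sqrt n)$.

The earlier $x_l,\tilde x_l$ determine $S_1,\dots,S_{i-1}$. Apply the chain rule to $S_1,\dots,S_{m-1},x_m+\tilde x_m$, all of which are functions of $S$. The last contributes at least $n$ bits. Subtracting $\log M=mn$ gives

$$E[L]\ge(m-1)\big(\theta n-O(\sqrt n)\big).\tag{18}$$

Finally, apply Lemma 4 to $J$ dithers, of which $\lfloor pJ\rfloor$ are binary and the rest are independent generic dithers. With probability $1-O(1/J)$, the two labels are nonzero and have different indices. In the remaining cases we use $L\ge0$. Fix random parameters for which (5) is at least its mean, and then choose $\varepsilon$ and $\omega$. Letting $m,n\to\infty$ and then $J\to\infty$, we obtain

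$$c_2^0\ge\tfrac12p^2+2p(1-p)+\theta(1-p)^2.\tag{19}$$

The choice $p=(1-\theta)/(\frac32-\theta)$ gives (8). ∎

## VII. PROOF OF THEOREM 3

Apply the map of Lemma 2 to the lattice and the signals, keeping their names. The image $W$ of the Voronoi region is symmetric, has volume 1, tiles space under $\Lambda_c$, and lies in the ball of radius $\rho=\sqrt{\kappa N}$.

Let $U$ be uniform on $W$ and independent of $S$. Translates of $W$ by points of one coset have disjoint interiors, so

$$H(S\mid S\bmod\Lambda_c)=h(S+U\mid S\bmod\Lambda_c)\le h(S+U).\tag{20}$$

The covariance of $S+U$ has trace at most $(K+1)\kappa N$. The Gaussian maximum entropy bound now gives (9).

For the second statement, $S$ need not concentrate in a single ball of the required radius. We therefore split each input distribution into pieces by a density increment argument.

Fix $\gamma,\zeta>0$, and let $Y=X_k/\rho$. Call a set $P$ *spread with center $c$* if it lies within distance 1 of $c$ and

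$$\Pr(\langle Y-c,e\rangle>\gamma\mid Y\in P)\le2^{-\zeta N}\tag{21}$$

for every unit vector $e$. The same then holds whenever $\|e\|\le1$.

Every nonempty subset $R$ of the support of $Y$ contains a spread set of probability at least $2^{-\zeta N/\gamma^2}\Pr(Y\in R)$. To see this, start with $P=R$ and $c=0$. If (21) fails for some $e$, intersect $P$ with the corresponding halfspace and replace $c$ by $c+\gamma e$. At least a fraction $2^{-\zeta N}$ of the probability remains, and each remaining point satisfies

$$\|y-c-\gamma e\|^2<\|y-c\|^2-\gamma^2.\tag{22}$$

The procedure therefore stops within $\gamma^{-2}$ steps.

Remove spread sets successively until the remainder has probability at most $2^{-\zeta N}$. This produces at most $2^{\zeta N(1+\gamma^{-2})}$ pieces for each user.

Conditioned on lying in given pieces with centers $c_k$, the vectors $Y_k=X_k/\rho$ are independent. By (21), each cross term $\langle Y_k-c_k,Y_l-c_l\rangle$ exceeds $\gamma$ with probability at most $2^{-\zeta N}$. Hence, outside an event of total probability at most $K^22^{-\zeta N}$,

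$$\Big\|S-\rho\sum_kc_k\Big\|^2\le\rho^2(K+K^2\gamma).\tag{23}$$

Let $\mathcal S$ be the union of the balls (23) over all choices of pieces.

Consider one such ball, with center $c$, and a point $y$ in it. The set $\{y+w:w\in W,\ \langle w,y-c\rangle\le0\}$ has volume at least $1/2$. It lies within squared distance $\rho^2(K+1+K^2\gamma)$ of $c$. For points $y$ in one coset, these sets have disjoint interiors. Since a ball of radius $\sqrt{Nv}$ has volume at most $(2\pi ev)^{N/2}$, each coset meets $\mathcal S$ in at most

$$2^{1+K\zeta N(1+\gamma^{-2})}\big(2\pi e\kappa(K+1+K^2\gamma)\big)^{N/2}\tag{24}$$

points. Choose $\gamma$ small, then $\zeta$ small, and set $\beta=\zeta/2$. For large $N$, (24) is at most $T_0$ and $K^22^{-\zeta N}\le2^{-\beta N}$. ∎

## VIII. PROOF OF THEOREM 4

The upper bound follows from (4) and (9). It remains to bound $c_K^0$ from below. We extend the construction of Section V so that uniform codewords imitate the distribution of Lemma 3.

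### A. The lattices

Fix $0<\kappa'<\kappa$, and take $\Gamma,x,D,f,\Sigma$ from Lemma 3. Set $D_0=D$ and $p_0=2^{-f}$.

Differences of points of $D$ might generate only a proper sublattice, so we need some further distributions. Let $\lambda_1,\dots,\lambda_q$ be the vectors defining the facets of $\mathcal V(\Gamma)$. They generate $\Gamma$, and the lattice points nearest to $x_i=\lambda_i/2$ are exactly $D_i=\{0,\lambda_i\}$. Let $p_i$ be uniform on $D_i$ for $1\le i\le q$.

Let $f_2$ be the homogeneous quadratic part of $f$, and put $Q_\eta(z)=\|z\|^2+\eta f_2(z)$. For small $\eta>0$ this form is positive definite. Completing the square gives a point $x_0$, depending on $\eta$, such that

$$Q_\eta(z-x_0)=\|z-x\|^2+\eta f(z)+\text{const}.\tag{25}$$

For $i\ge1$, $Q_\eta(z-x_i)$ is constant on $D_i$. By discreteness, there is $g>0$ such that, for all sufficiently small $\eta$, we have $Q_\eta\ge g$ on $\Gamma\setminus\{0\}$ and

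$$Q_\eta(z-x_i)\ge Q_\eta(z'-x_i)+g\qquad(z\in\Gamma\setminus D_i,\ z'\in D_i,\ 0\le i\le q).\tag{26}$$

Let $r$ be large, let $M>|D|^r$ be prime, and let $\varphi:\Gamma^r\to M^{-1}\mathbf Z/\mathbf Z$ be a homomorphism. In dimension $nr+1$, use the squared norm $gt^2+\sum_{l=1}^rQ_\eta(z_l)$ and the pair

$$\Lambda=M^{-1}\mathbf Z\times\Gamma^r,\qquad\Lambda_c=\{(t,z)\in\Lambda:t\equiv\varphi(z)\pmod 1\}.\tag{27}$$

Its $M$ cosets are indexed by $\tau=\varphi(z)-t\bmod1$. With zero dither, every codeword has $z=0$.

With dither $d^{(i)}=(0,-x_i,\dots,-x_i)$, the codeword of coset $\tau$ is obtained from a vector $Z\in\Gamma^r$ minimizing

$$g\,|\varphi(z)-\tau|^2+\sum_lQ_\eta(z_l-x_i).\tag{28}$$

Here $|\cdot|$ on $\mathbf R/\mathbf Z$ denotes distance to 0. The first term is at most $g/4$, so (26) implies $Z\in D_i^r$.

### B. The distribution of a codeword

*Lemma 5:* One can choose $\eta$ and $\varphi$ for each $r$ so that, for uniform $\tau$, every $0\le i\le q$ and every way of breaking ties,

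$$D_{\rm KL}(P_Z\,\|\,p_i^{\otimes r})=o(r).\tag{29}$$

*Proof:* Put $H_i=H(p_i)>0$, $F_i(z)=-\log p_i^{\otimes r}(z)$ and $\Delta=r^{2/3}$. By Chebyshev's inequality, for large $r$ the set

$$\mathcal T_i=\{z\in D_i^r:|F_i(z)-rH_i|\le\Delta\}$$

has at least $2^{rH_i-\Delta-1}$ elements. Define

$$\rho_i=2^{-rH_i+2\Delta},\qquad\eta=g\rho_0^2.\tag{30}$$

Then $\rho_i\ge1/M$, and both $\rho_i$ and $\eta$ tend to zero.

Choose $\varphi$ uniformly at random. For large $M$, distinct points of $D_i^r$ are distinct modulo $M\Gamma^r$. The variables $\varphi(z)-\tau$, $z\in\mathcal T_i$, are therefore uniform and pairwise independent. Each lies within $\rho_i$ of zero with probability at least $\rho_i$. By Chebyshev's inequality, the probability that none does is at most $1/(\rho_i|\mathcal T_i|)\le2^{1-\Delta}$.

Call $\tau$ *good* if such a $z\in\mathcal T_i$ exists for every $i$. Fix $\varphi$ for which the fraction of good $\tau$ is at least $1-(q+1)2^{1-\Delta}$. For good $\tau$, comparing $Z$ with this $z$ in (28) gives

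$$|\varphi(Z)-\tau|^2+\rho_i^2F_i(Z)\le\rho_i^2(1+rH_i+\Delta).\tag{31}$$

For $i=0$, this uses (25) and (30). For $i\ge1$, it uses the fact that $F_i$ and the sum in (28) are constant on $D_i^r$.

Since $0\le F_i\le O(r)$ on $D_i^r$, (31) yields $E[F_i(Z)]\le rH_i+o(r)$. It also yields $|\varphi(Z)-\tau|=O(\rho_i\sqrt r)$, so each value of $Z$ arises from only $O(M\rho_i\sqrt r)$ good values of $\tau$. Hence

$$H(Z)\ge\Pr(\tau\text{ good})\,H(Z\mid\tau\text{ good})\ge rH_i-o(r).$$

The divergence in (29) equals $E[F_i(Z)]-H(Z)$, which proves the lemma. ∎

The negative of a codebook with dither $-d^{(i)}$ is a codebook with dither $d^{(i)}$, so Lemma 5 covers both signs.

### C. The leakage

Fix $K$. Give each user one of the dithers $0,\pm d^{(i)}$, with at least one user having dither 0. Let $\xi$ be the distribution on $\Gamma$ of the corresponding signed sum of independent variables with distributions $p_i$.

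The sum $S$ determines $W=\sum_k\pm Z_k\in\Gamma^r$, to which users with zero dither contribute nothing. Conditioning on all signals except that of one such user shows that $H(S\mid W)\ge\log M$. Thus $L\ge H(W)$.

By Lemma 5 and data processing, $D_{\rm KL}(P_W\|\xi^{\otimes r})=o(r)$. Let $\bar\xi$ be the average of the $r$ marginals of $W$. Superadditivity and convexity of divergence give $D_{\rm KL}(\bar\xi\|\xi)\to0$. Since $\xi$ has finite support,

$$L\ge H(W)=rE_{\bar\xi}[-\log\xi]-D_{\rm KL}(P_W\|\xi^{\otimes r})=rH(\xi)+o(r).\tag{32}$$

Apply Lemma 4 with $J=a+q$ dithers, namely $a$ copies of $d^{(0)}$ and one copy of each other $d^{(i)}$. Letting $r\to\infty$ gives

$$c_K^0\ge\frac1nE\big[H(\xi)\,\mathbf 1\{\text{some user has label }0\}\big].\tag{33}$$

Now fix $a$ and let $K\to\infty$. With probability $1-O(K^{-1/3})$, each label occurs at least $k=\lfloor K/(2J+1)-K^{2/3}\rfloor$ times. Removing independent summands cannot increase entropy. On this event we therefore have

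$$H(\xi)\ge H(G_1+\dots+G_k),$$

where the $G_j$ are i.i.d. and each contains one summand for each of the $2J$ nonzero labels.

The variable $G_1$ is symmetric, and its finite support contains $0,\lambda_1,\dots,\lambda_q$. It thus defines an irreducible aperiodic walk on $\Gamma$. Its covariance $C$ satisfies $C\succeq2a\Sigma$.

Let $P_k$ be the distribution of $G_1+\dots+G_k$, and let $\phi$ be the centered Gaussian density with covariance $C$. Since $\det\Gamma=1$, the local central limit theorem [14, Ch. 2] states that

$$\sup_{y\in\Gamma}\big|k^{n/2}P_k(y)-\phi(y/\sqrt k)\big|\to0.$$

For $Y_k\sim P_k$, the variable $-\log(k^{n/2}P_k(Y_k))$ is consequently bounded below. It converges in distribution to $-\log\phi(Y)$, where $Y\sim\phi$. Fatou's lemma gives

$$H(P_k)\ge\frac n2\log(2\pi ek)+\frac12\log\det C-o(1).\tag{34}$$

Since $\det C\ge(2a\kappa')^n$, (33) and (34) imply

$$\liminf_{K\to\infty}\Big(c_K^0-\frac12\log K\Big)\ge\frac12\log\Big(2\pi e\kappa'\frac{2a}{2a+2q+1}\Big).\tag{35}$$

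Letting $a\to\infty$ and then $\kappa'\to\kappa$ completes the proof. ∎

## IX. CONCLUSION

We studied the largest leakage that the real sum of nested lattice codewords can have. For two users with fixed dithers it is exactly one bit per channel use. For one code, changing a public dither raises the total leakage from less than one bit to the entire codeword. For many users the worst case is $\frac12\log(2\pi e\kappa K)+o(1)$, and undithered codes already attain it. We have not determined $c_K$ for fixed $K\ge3$, nor $c_2^0$, which lies between $0.82$ and $1$.

## APPENDIX A
## PROOF OF LEMMA 3

The reduction to an interior maximum follows [10], [12]. The first-order condition is of the type studied for covering maxima in [15].

Let $n$ be the least rank in which some stable lattice has $\mu^2>\kappa'n$. By compactness, some stable $\Gamma$ of this rank maximizes $\mu$. It cannot lie on the boundary of the set of stable lattices, since parts 1 and 2 of Lemma 1 would then give $\mu^2\le\kappa'n$. Hence $\Gamma$ is a local maximum of $\mu$ among lattices of determinant 1.

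Let $x$ be at distance $\mu$ from $\Gamma$, let $D$ be its set of nearest lattice points, and put $\sigma^2=\mu^2/n>\kappa'$. We claim that

$$(0,\sigma^2I)\in\operatorname{conv}\{(y,yy^{\mathsf T}):y\in D-x\}.\tag{36}$$

Otherwise, separation gives a vector $v$ and a symmetric matrix $B$ such that

$$\langle v,y\rangle+\langle By,y\rangle>\sigma^2\operatorname{tr}B\qquad(y\in D-x).$$

Because $\|y\|^2=n\sigma^2$, we may subtract a multiple of $I$ and assume $\operatorname{tr}B=0$. For $y\in D-x$ and small $t>0$,

$$\|e^{tB}(y+tv)\|^2=\mu^2+2t\big(\langle v,y\rangle+\langle By,y\rangle\big)+O(t^2)>\mu^2.\tag{37}$$

The other points of $\Gamma-x$ have norm exceeding $\mu$ by a fixed amount, so their images also have norm greater than $\mu$ for small $t$. Thus $e^{tB}(x-tv)$ is at distance greater than $\mu$ from $e^{tB}\Gamma$. This contradicts local maximality and proves (36).

By (36), some distribution on $D$ has covariance $\sigma^2I$. Mix it with a small amount of the uniform distribution, so that it has full support and its covariance $\Sigma$ still satisfies $\det\Sigma>(\kappa')^n$. Among distributions on $D$ with the same first and second moments as this mixture, take the one of maximum entropy. It has full support, because one feasible distribution does. By Lagrange multipliers it has the form $2^{-f}$, with $f$ of degree at most two. ∎
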